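# Absorption and Reflection in Physics Informed Neural Networks for Wave Equations without Boundary Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine which solution of the wave equation a wide physics informed neural network selects when its loss has no boundary term. Such networks are reported to behave as if an absorbing boundary condition had been imposed. We study $ReLU^k$ networks in the tangent kernel regime, on convex domains of any dimension and with variable wave speed. For arbitrary compactly supported initial data, we prove that the selected solution differs from the free-space solution by a smoothing operator applied to the data. We then compute the reflection. For a beam of angular frequency $1/h$ and angle of incidence $\theta$, the reflection coefficient has modulus $h/(2\ell_K\cos^2\theta)$ to leading order, where $\ell_K$ is a weighted travel time of the reflected ray. Absorption is therefore not exact, but it improves with frequency at every angle, unlike that of a fixed Engquist–Majda condition. For source terms there is a sharp threshold: absorption holds for sources in the domain of determinacy of the initial data, and sources elsewhere can produce incoming waves of order one.

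## 1 Introduction

Waves in acoustics, seismology and electromagnetism usually propagate in unbounded regions, so a numerical method has to truncate the domain without creating reflections. The classical tools are absorbing boundary conditions [1] and perfectly matched layers [2]. The Engquist–Majda condition of order $j$ reflects a wave incident at angle $\theta$ with a coefficient of modulus $((1-\cos\theta)/(1+\cos\theta))^j$. This does not decrease with frequency, and fixed local conditions are known to leave errors of order one in the high frequency limit [3].

Physics informed neural networks (PINNs) [4] appear to avoid this difficulty. In many experiments the boundary term is simply left out of the loss, and the computed waves pass out of the domain with no visible reflection [5, 6, 7, 8, 9]. Jiao, Liu, Yang and Yuan [10] single out this phenomenon as a main attraction of PINNs for waves, although their convergence theorem needs full Dirichlet data. The usual explanation is that networks are smooth or favour smooth functions [9, 11]. Smoothness alone cannot be the reason, because a wave reflected by a rigid wall can be smooth and also has zero loss. Other authors add an absorbing mechanism to the method [12, 13], or build the free-space equation into a Gaussian process prior [14]. We know of no theorem that says whether, when or how well a network absorbs waves by itself.

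In this work, we answer these questions for wide $ReLU^k$ networks trained with the loss of [10], with its boundary term deleted. Gradient descent selects the solution of least norm in the Hilbert space of the tangent kernel. A reflected wave of amplitude $R$ adds about $|R|^2\ell$ to the squared norm, where $\ell$ is the length of its ray. It can lower the norm only by interfering with the incident wave within a wavelength of the boundary, which gains about $|R|h$. The optimum is $|R|\approx h/\ell$. This mechanism does not involve the direction of time, which is why it fails for late sources.

Several ingredients are known. Least-norm selection by wide networks is standard [15, 16, 17], as is the link between $ReLU^k$ kernels and Sobolev spaces [18, 19, 20]. We use the Wiener–Hopf method for pseudodifferential equations [21] and the factorization of the wave operator at a transversal boundary point [22]. Gram operators whose symbols are integrals along rays appear in control theory [23].

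**Main contributions**

- For arbitrary compactly supported initial data, we prove that the error of the selected solution $u^\dagger$ is controlled by half a derivative less than the free-space solution $u^*$ itself. Domains with edges and corners, such as the cube, are included (Theorem 3).

- Along almost every ray, we show that the error is a reflected wave with coefficient
$$|R_h|=\frac{h}{2\,\ell_K\cos^2\theta}.$$
For smooth non-trapping domains and long time intervals, we obtain for all such data the sharp energy estimate $\|u^\dagger-u^*\|_{H^1}\le C(\|\varphi\|_{L^2}+\|\psi\|_{H^{-1}})$, where $\varphi,\psi$ are the initial position and velocity (Theorem 4).

- We show that absorption holds for all sources in an open set exactly when that set lies in the domain of determinacy. Outside it, the network can return the average of the retarded and advanced waves (Theorems 3 and 5).

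Section 2 sets up the method and the notation. Section 3 contains the error analysis. Section 4 evaluates the formulas in two examples, and Section 5 concludes. The technical proofs are in the Appendix.

## 2 The PINNs method without boundary loss

### 2.1 Preliminary

Write $z=(x,t)\in\mathbb R^n$ with $n=d+1$, and let $\zeta=(\xi,\tau)$ be the dual variable. Put $\tilde z=(z,\beta)$, where $\beta>0$ is the scale of the biases. Let $\sigma(r)=\max(r,0)^k$ with an integer $k\ge3$. For even $m$, consider the network
$$u_\phi(z)=m^{-1/2}\sum_{i=1}^m a_i\,\sigma(w_i\cdot\tilde z),\qquad \phi=(a_i,w_i)_{i\le m}.\tag{1}$$
At initialization the pairs $w_{2i-1}=w_{2i}$ are independent standard Gaussian vectors and $a_{2i-1}=-a_{2i}=1$. Thus $u_{\phi_0}=0$.

The tangent kernel with $l$ hidden layers is defined by $K_0=\Sigma_0=\tilde z\cdot\tilde z'$ and
$$\Sigma_{l+1}=\mathbb E\,\sigma(X)\sigma(X'),\qquad K_{l+1}=\Sigma_{l+1}+K_l\,\mathbb E\,\sigma'(X)\sigma'(X').\tag{2}$$
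Here $X,X'$ are the values at $z,z'$ of a centred Gaussian field with covariance $\Sigma_l$. The kernel of (1) is $K_1$.

**Definition 1.** A real symmetric kernel $K$ on $\mathbb R^n$ is *admissible* if its integral operator is a classical elliptic pseudodifferential operator of order $-2s$, with $s>2+n/2$, and $\langle K\mu,\mu\rangle>0$ for $0\ne\mu\in C_c^\infty(\mathbb R^n)$. Its principal symbol $\kappa(z,\zeta)$ is then positive and even in $\zeta$.

Matérn kernels of such orders are admissible with $\kappa=|\zeta|^{-2s}$. We call this the isotropic case.

**Lemma 1.** (a) *For every $l\ge1$, the kernel $K_l$ is admissible, with $s=k+d/2$ and*
$$\kappa(z,\zeta)=C\,|\tilde z|^{2(k^l-k+1)}\big(\beta^2|\zeta|^2+(z\cdot\zeta)^2\big)^{-s}.\tag{3}$$
(b) *The reproducing kernel Hilbert space $\mathcal H$ of an admissible kernel on a bounded Lipschitz domain $Q$ is $H^s(Q)$, with an equivalent norm. Moreover,*
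$$\langle K\mu,v\rangle_{\mathcal H}=\langle\mu,v\rangle\quad\text{for all }\mu\in H^{-s}(\mathbb R^n)\text{ supported in }\overline Q.\tag{4}$$

*Proof.* See Appendix 6.1. ∎

### 2.2 PINNs for wave equations in free space

Let $u^*$ solve
$$Pu^*:=c(x)^{-2}u^*_{tt}-\Delta u^*=f\ \text{ in }\mathbb R^n,\qquad u^*(\cdot,0)=\varphi,\quad u^*_t(\cdot,0)=\psi.\tag{5}$$
The computational domain is $Q=\Omega\times(0,T)$. The following is assumed throughout.

**Assumption 1.** The set $\Omega\subset\mathbb R^d$ is bounded, open and convex, and is either a polytope or has $C^\infty$ boundary. The speed $c$ is positive and $c-1\in C_c^\infty(\Omega)$. The kernel $K$ is admissible. The data $\varphi\in H^s$ and $\psi\in H^{s-1}$ have compact support in $\Omega$, and $f\in H^{s-1}$ has compact support in $Q$.

In particular $u^*\in H^s(Q)$. We use the loss
$$\mathcal L(u)=\|Pu-f\|^2_{L^2(Q)}+\|u(\cdot,0)-\varphi\|^2_{H^1(\Omega)}+\|u_t(\cdot,0)-\psi\|^2_{L^2(\Omega)}.$$
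It has the form $\|\mathcal A(u-u^*)\|^2$ with an operator $\mathcal A$ that is bounded on $\mathcal H$. Let $\hat{\mathcal L}$ be its Monte Carlo version, with $N$ independent uniform points in $Q$ and $N$ in $\Omega$. Both layers of (1) are trained by
$$\phi_{j+1}=\phi_j-\tfrac\eta2\nabla_\phi\hat{\mathcal L}(u_{\phi_j}),\qquad 0<\eta\le\|\mathcal A\|^{-2}.$$
The corresponding kernel iteration in $\mathcal H$ is
$$u_{j+1}=u_j-\eta\,\mathcal A^*\mathcal A(u_j-u^*),\qquad u_0=0.\tag{6}$$

The loss vanishes on all of $u^*+\mathcal N$, where
$$\mathcal N=\{v\in\mathcal H:\ Pv=0\text{ in }Q,\ \ v=v_t=0\text{ on }\Omega\times\{0\}\}.$$
This space is infinite dimensional. Let $\Pi$ be the $\mathcal H$-orthogonal projection onto it. The element of $u^*+\mathcal N$ of least norm is
$$u^\dagger=u^*-\Pi u^*.$$
It depends linearly on the data, so we may use complex data.

### 2.3 Rays and wave packets

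A *ray* is a null bicharacteristic of $p=|\xi|^2-c^{-2}\tau^2$ with $\zeta\neq0$, parametrized by $t$. By Assumption 1, a ray that leaves $\Omega$ never returns. The part of a ray over $Q$, if nonempty, is therefore a single *chord* with two endpoints over $\partial Q$.

A ray meeting $Q$ is *anchored* if it lies over $\Omega$ at $t=0$, and *free* if it lies outside $\overline\Omega$ at $t=0$. Let $\operatorname{dist}_c$ denote travel time. Every ray through the domain of determinacy
$$\mathcal D=\{(x,t)\in Q:\ t<\operatorname{dist}_c(x,\partial\Omega)\}$$
is anchored.

An endpoint $(z^0,\zeta^0)$ is *smooth* if $\partial Q$ is $C^\infty$ near $z^0$. By convexity the ray is transversal to $\partial Q$ there. Exactly one other null covector $\zeta^1$ has the same tangential part, and the ray through $(z^0,\zeta^1)$ is the *reflected ray*. This definition also applies on the faces $t=0$ and $t=T$.

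Put $M=\lceil s\rceil+1$. A ray meeting $Q$ is *regular* if it, and every ray reached from it by at most $M$ reflections, has two smooth endpoints. The nonsmooth part of $\partial Q$ has codimension at least two in $\mathbb R^n$, and reflections are local diffeomorphisms. Hence regular rays form an open set of full measure among the rays meeting $Q$.

We use the semiclassical calculus of [24] as $h\to0$, including elliptic parametrices, propagation of the wavefront set WF, and Egorov's theorem. We write $D=-i\partial$ and $\mathrm{Op}(a)=a(z,hD)$. A family $u=u_h$ is *localized* if it is bounded in $L^2$ and $u=\mathrm{Op}(a)u+O(h^\infty)$ in Schwartz space, for some $a\in C_c^\infty$ supported away from zero frequency.

A *packet* is a localized family $g=(g_+,g_-)$ in $L^2(\mathbb R^d,c^{-2}dx)^2$. It generates the wave
$$Wg=e^{-it\sqrt{-c^2\Delta}}g_++e^{it\sqrt{-c^2\Delta}}g_-.$$
We identify a ray with its value $(x,\xi)$ at $t=0$ together with the sign of $-\tau$. Then $\mathrm{WF}(g)$ is a compact set of rays, whose union is $\mathrm{WF}(Wg)$. We say that $g$ is *carried* by any set containing $\mathrm{WF}(g)$. A smooth function $G$ of the ray, defined near $\mathrm{WF}(g)$, acts on $g$ by $\mathrm{Op}(G)$. If $g$ is carried by a single ray $\gamma$, as for a Gaussian beam, then $\mathrm{Op}(G)g=G(\gamma)g+o(1)$.

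## 3 Error analysis of PINNs without boundary loss

### 3.1 Error decomposition

After $J$ steps of training,
$$u_{\phi_J}-u^*=\underbrace{(u_{\phi_J}-u_J)}_{\text{statistical error}}+\underbrace{(u_J-u^\dagger)}_{\text{optimization error}}+\underbrace{(u^\dagger-u^*)}_{\text{selection error}}.$$
The first two terms are handled by standard arguments.

**Theorem 1.** *As $J\to\infty$, $u_J\to u^\dagger$ in $H^s(Q)$. For $K=K_1$, real data and fixed $J$, we have $u_{\phi_J}\to u_J$ in $H^2(Q)$ in probability as $m,N\to\infty$.*

*Proof.* See Appendix 6.2. ∎

The selection error $-\Pi u^*$ does not decrease with width, sample size or training time. The rest of the paper is about this term.

### 3.2 The inner product of two waves

Put $\langle u,v\rangle_h=h^{2s}\langle u,v\rangle_{\mathcal H}$. A *test family* is a family $v\in\mathcal H$ with $Pv=0$ in $Q$ and $\|v\|_h=O(1)$.

If $u$ is localized over the interior of $Q$, a parametrix of $K$ and (4) give
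$$\langle u,v\rangle_h=\big\langle \mathrm{Op}(\kappa^{-1}+O(h))u,\,v\big\rangle_{L^2(Q)}+O(h^\infty).\tag{7}$$

**Lemma 2.** *Let $v$ be a test family and $\Gamma$ a compact set of rays meeting $Q$. There is a packet $\hat v$, microlocally unique near $\Gamma$, such that $\mathrm{WF}(v-W\hat v)$ misses the chords of all rays near $\Gamma$. If $v\in\mathcal N$, then $\mathrm{WF}(v)$ misses all anchored chords.*

*Proof.* Cover $\Gamma$ by finitely many open sets such that the rays in each set lie over a compact subset of $\Omega$ at a common time in $(0,T)$. By the local energy estimate, the Cauchy data of $v$ there are $O(h^{-s})$ in $H^s\times H^{s-1}$. Cut them off in position and to frequencies of order $1/h$. This gives a packet whose wave agrees with $v$ microlocally at that time, and hence along the whole chords. The same propagation gives uniqueness, and a partition of unity on the rays gives $\hat v$.

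An element of $\mathcal N$ vanishes in $\mathcal D$ by finite propagation speed. Every anchored chord meets $\mathcal D$, which proves the last claim. ∎

For a symbol $a$, define
$$G_a(\gamma)=\int_{\text{chord of }\gamma}a\,c^2\kappa^{-1}\,dt,\qquad G=G_1>0.$$

**Theorem 2.** *There is $\epsilon\in(0,1]$ with the following property. Let $g$ be a packet carried by rays meeting $Q$, and let $a\in C_c^\infty(\mathbb R^n\times(\mathbb R^n\setminus0))$. Suppose that all endpoints of rays of $\mathrm{WF}(g)$ that lie in $\operatorname{supp}a$ are smooth.*

(i) *There are a packet $g^0$ carried by $\mathrm{WF}(g)$ and a packet $g^1$ carried by the rays reflected at those endpoints such that, for every test family $v$,*
$$\langle \mathrm{Op}(a)Wg,v\rangle_h=\big\langle \mathrm{Op}(G_a)g+h^\epsilon g^0+hg^1,\ \hat v\big\rangle+O(h^\infty).\tag{8}$$

(ii) *Suppose that $g$ is carried by one ray with $\tau=-1$. Suppose that its only endpoint in $\operatorname{supp}a$ is an exit point $(z^0,\zeta^0)$ over $\partial\Omega\times(0,T)$, where $a=1$ and the angle with the normal of $\partial\Omega$ is $\theta$. Then there is a packet $g^r$, carried by the reflected ray, such that $Wg^r=Wg+O(h^\infty)$ on $\partial Q$ near $z^0$. It satisfies $\|g^r\|=\|g\|+o(1)$, and*
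$$g^1=-\frac{i\,\overline{b(z^0,\zeta^0)}\,b(z^0,\zeta^1)}{2\cos^2\theta}\,g^r+o(1).\tag{9}$$
*Here $b$ is the Wiener–Hopf factor (15), and $|b|^2=1/\kappa$.*

*Proof.* See Appendix 6.3. ∎

We call $u^r=Wg^r$ the *mirror wave*. A Dirichlet wall would produce the reflection $-u^r$.

### 3.3 Absorption of arbitrary data

General data also send rays into the edges and corners of $Q$. The next lemma covers them.

**Lemma 3.** *Let an anchored ray leave $Q$ at $(z^0,\zeta^0)$ with $z^0\in\partial\Omega\times(0,T]$, where the endpoint need not be smooth. Let $u=\mathrm{Op}(a)Wg$, with $g$ a packet and $a$ supported close enough to $(z^0,\zeta^0)$. Then $\Pi u=\Pi E+O(h^\infty)$ for a family $E$ satisfying $\|(h\partial)^\alpha E\|_{L^2(Q)}\le C_\alpha h^{1/2}$ for all $\alpha$.*

*Proof.* See Appendix 6.4. ∎

**Theorem 3 (Absorption).** *Let $Z_0\subset\Omega$ and $Z_1\subset\mathcal D$ be compact. For all $\varphi,\psi$ supported in $Z_0$ and all $f$ supported in $Z_1$,*
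$$\|u^\dagger-u^*\|_{H^s(Q)}\le C\big(\|\varphi\|_{H^{s-1/2}}+\|\psi\|_{H^{s-3/2}}+\|f\|_{H^{s-3/2}}\big).\tag{10}$$

*Proof.* Let $\Delta_l$, $l\ge0$, be Littlewood–Paley projections, and put $h=2^{-l}$. Multiply the dyadic pieces of the data by fixed cutoffs that are supported in $\Omega$ and $\mathcal D$ and equal one on $Z_0$ and $Z_1$. Solving (5) for each piece gives
$$u^*=\sum_l d_lU_h,\qquad d_l=\|\Delta_l\varphi\|_{L^2}+h\|\Delta_l\psi\|_{L^2}+h\|\Delta_lf\|_{L^2}.\tag{11}$$
Near $\overline Q$ the family $U_h$ is localized. Its wavefront set consists of points of anchored rays and of noncharacteristic points over $\mathcal D$. Near $\partial Q$ it solves the homogeneous equation, so there it is microlocally of the form $Wg$.

Split $U_h$ by a microlocal partition of unity.

- The interior pieces have projection $O(h^\infty)$, by (7) and Lemma 2.
- The pieces near points of $\Omega\times\{0,T\}$ have projection $O(h)$ in $\|\cdot\|_h$. Indeed, for $v\in\mathcal N$ only the term $hg^1$ in (8) survives.
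- Lemma 3 applies to the other boundary pieces.

Hence $\Pi U_h=\Pi E_h+O(h^{1-s})$ in $H^s(Q)$, with $E_h$ as in Lemma 3. The constants are uniform in the data, because the argument allows a different datum for each $h$.

For $0<j<j'$, extension and Littlewood–Paley theory give
$$\Big\|\sum_lF_l\Big\|_{H^j(Q)}^2\le C\sum_l2^{2lj}\big(\|F_l\|_{L^2(Q)}+2^{-lj'}\|F_l\|_{H^{j'}(Q)}\big)^2.\tag{12}$$
Taking $F_l=d_lE_h$ and $j=s$, we find
$$\|\Pi u^*\|_{H^s}\le C\Big(\sum_l2^{l(2s-1)}d_l^2\Big)^{1/2}+C\sum_l2^{l(s-1)}d_l .$$
Both terms are bounded by the right side of (10). ∎

**Remark 1.** For initial data of frequency $1/h$, (10) gives a relative error $O(h^{1/2})$ in $H^s$. This rules out an appreciable reflection at comparable frequencies. It does not by itself give a small relative error in the energy norm, which is the subject of the next subsection.

### 3.4 The reflection coefficient

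**Lemma 4.** *Let $g$ be a packet carried by regular rays, and let $\chi\in C^\infty(\mathbb R^n)$.*

(a) *If these rays are free, then $\Pi(\chi Wg)=Wg_*+O(h^2)$ in $H^s(Q)$, for a packet $g_*=\mathrm{Op}(G_\chi/G)g+O(h^\epsilon)$.*

(b) *If they are anchored, then $\Pi(\chi Wg)=hWg_*+O(h^2)$ in $H^s(Q)$, for a packet $g_*=\mathrm{Op}(1/G)g^1_{\rm free}+O(h^\epsilon)$. Here $g^1_{\rm free}$ is the part on free rays of the packet $g^1$ in (8), with $a=\chi$ near the chords.*

*Proof.* Let $\Gamma_l$ be the compact set of rays reached from $\mathrm{WF}(g)$ by at most $l$ reflections. For $l\le M$, it is the disjoint union of a compact set of anchored rays and a compact set of free rays.

Call a functional $v\mapsto h^\nu\langle g',\hat v\rangle$ a *term of type* $(\nu,l)$ if $g'$ is a packet carried by $\Gamma_l$ and $\nu\ge l$. We apply such terms to test families in $\mathcal N$ and work modulo $O(h^\infty)$. By (8), $\langle\chi Wg,v\rangle_h$ is a sum of terms of types $(0,0)$, $(\epsilon,0)$ and $(1,1)$.

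Take a term with $\nu<M+1$, so that $l\le M$. By Lemma 2 we may delete the anchored part of $g'$. By (8), what remains equals
$$\big\langle h^\nu W\,\mathrm{Op}(1/G)g',\,v\big\rangle_h$$
plus terms of types $(\nu+\epsilon,l)$ and $(\nu+1,l+1)$. After finitely many such replacements, all remaining terms have $\nu\ge M+1$. We obtain a packet $\tilde g$ carried by free rays with
$$\langle\chi Wg-W\tilde g,v\rangle_h=O(h^{M+1}).$$
Choose for $v$ the normalized projection of $\chi Wg-W\tilde g$. This shows that the projection is $O(h^{M+1-s})=O(h^2)$ in $H^s(Q)$.

The Cauchy data of $W\tilde g$ are $O(h^\infty)$ near $\overline\Omega$. Subtracting the solution with these data cut off, we see that $\Pi W\tilde g=W\tilde g+O(h^\infty)$. The first replacement gives the stated leading terms. In case (b), only the initial term of type $(1,1)$ survives, so $\tilde g=hg_*$. ∎

**Theorem 4 (Law of reflection).** *Let $f=0$.*

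(i) *Let $u^*=Wg+O(h^\infty)$, where $g$ is a packet carried by regular anchored rays. Then*
$$\|u^\dagger-u^*\|_{H^j(Q)}=O(h^{1-j}),\qquad 0\le j\le s.$$

(ii) *Suppose also that $\|g\|=1$ and that $g$ is carried by one ray with $\tau=-1$, which leaves through $\partial\Omega\times(0,T)$ at $(z^0,\zeta^0)$ with angle $\theta$. Let $\gamma_1$ be the reflected ray and $u^r$ the mirror wave. Then $\|u^r\|_{H^j(Q)}\asymp h^{-j}$ and*
$$\|u^\dagger-u^*-R_hu^r\|_{H^j(Q)}=o(h^{1-j}),\qquad 0\le j\le s,$$
*where*
$$R_h=\frac{ih\,\overline{b(z^0,\zeta^0)}\,b(z^0,\zeta^1)}{2\,G(\gamma_1)\cos^2\theta}.\tag{13}$$
*In particular,*
$$|R_h|=\frac h{2\ell_K\cos^2\theta},\qquad \ell_K=\sqrt{\kappa(z^0,\zeta^0)\kappa(z^0,\zeta^1)}\int_{\text{chord of }\gamma_1}\frac{c^2}{\kappa}\,dt .$$

(iii) *Suppose that $\partial\Omega$ is smooth, that every ray spends time at most $\ell_{\max}$ over $\Omega$, and that $T>(M+1)\ell_{\max}$. Then, for all data supported in a fixed compact subset of $\Omega$,*
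$$\|u^\dagger-u^*\|_{H^j(Q)}\le C\big(\|\varphi\|_{H^{j-1}}+\|\psi\|_{H^{j-2}}\big),\qquad 1\le j\le s.$$
*The gain of one derivative cannot be improved.*

*Proof.* Since $u^\dagger-u^*=-\Pi u^*$, part (i) is Lemma 4(b).

In (ii), the ray reflected at $t=0$ is anchored and $\gamma_1$ is free. So $g^1_{\rm free}$ is given by (9), and $\mathrm{Op}(1/G)$ acts on it as $1/G(\gamma_1)$ up to $o(1)$. This proves (13). The size of $u^r$ follows from $\|g^r\|\to1$.

In (iii), every chord reached from an anchored one by at most $M$ reflections ends before time $T$, and each of its endpoints on $\partial\Omega$ has $t>0$. Thus all anchored rays are regular. By Lemma 4(b), the pieces in (11) satisfy $\Pi U_h=hWg_*+O(h^2)$ in $H^s(Q)$, uniformly in the data. Then (12) gives
$$\|\Pi u^*\|_{H^j}\le C\Big(\sum_l2^{2l(j-1)}d_l^2\Big)^{1/2}+C\sum_l2^{-2l}d_l,$$
which implies the estimate. Its sharpness follows from (ii). ∎

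**Remark 2.** For $c=1$ and an isotropic kernel, $\ell_K$ is the time $\ell$ that the reflected ray spends in $Q$. For $c=1$ and the network kernels, (3) gives $\ell_K=\ell\,(1+O(\beta^{-2}))$ as $\beta\to\infty$. In this limit $|R_h|$ is independent of the dimension, the power $k$ and the depth.

### 3.5 Sources outside the domain of determinacy

Let $g$ be a packet with $\|g\|=1$, carried by one regular free ray $\gamma$. Let $\chi(t)$ increase smoothly from $0$ to $1$ along a compact piece of its chord, and let $\chi_1\in C_c^\infty(Q)$ equal one near that piece. Take
$$\varphi=\psi=0,\qquad f=\chi_1[P,\chi]Wg.\tag{14}$$
This source emits a beam, since $u^*=\chi Wg+O(h^\infty)$.

**Theorem 5 (Failure for late sources).** *For the data (14), put $\chi_{\rm av}=G_\chi(\gamma)/G(\gamma)\in(0,1)$. Then*
$$\|u^\dagger-(\chi-\chi_{\rm av})Wg\|_{H^j(Q)}=o(h^{-j}),\qquad0\le j\le s.$$
*So $u^\dagger$ contains an incoming wave of order one before the source acts. Every open subset of $Q$ that is not contained in $\mathcal D$ supports such a source, and (10) fails for it.*

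*Proof.* Lemma 4(a) gives $\Pi u^*=\chi_{\rm av}Wg+o(h^{-j})$ in $H^j(Q)$.

An open set not contained in $\mathcal D$ contains a point with $t>\operatorname{dist}_c(x,\partial\Omega)$. A shortest path from $\partial\Omega$ to $x$ gives a free ray through this point. Nearby rays are also free, and some of them are regular. We may then choose $\chi_1$ supported in the given set. The left side of (10) has order $h^{-s}$, while the right side is $O(h^{1/2-s})$. ∎

## 4 Examples

We evaluate the leading terms for $c=1$, $T=8$ and an isotropic kernel. The numbers come from the formulas, not from simulations. Here $b=(|\zeta'|+i\zeta_n)^s$ in the notation of Appendix 6.3, so (13) becomes
$$R_h=\frac{ih}{2\ell\cos^2\theta}\exp\Big(2is\arcsin\frac{\cos\theta}{\sqrt2}\Big).$$

### 4.1 1D example

Let $\Omega=(-2,2)$. A beam starting at $x=0$ and moving to the right reaches the boundary at $t=2$. Its ray is regular and $\ell=4$, so $R_h=ih\,e^{i\pi s/2}/8$. At wavelength $2\pi h=0.4$ the modulus is about $0.8\%$.

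Now let a source emit such a beam near $(x,t)=(0,4)$, with $\chi-\frac12$ odd about $t=4$. The chord runs from $t=2$ to $t=6$, so $\chi_{\rm av}=\frac12$. The selected solution is, to leading order, the average of the retarded wave $\chi Wg$ and the advanced wave $(\chi-1)Wg$. Its loss is zero, but the outgoing amplitude is half the correct one.

### 4.2 2D example

Let $\Omega=(-2,2)^2$, and send a beam from the origin to the side $x_1=2$ at $\theta=30^\circ$. The ray is regular and $\ell=4-4/\sqrt3$, so $|R_h|\approx0.394\,h$. At wavelength $0.4$ this is about $2.5\%$. The first order Engquist–Majda condition reflects about $7.2\%$ at this angle, at every wavelength.

## 5 Conclusion

In the tangent kernel regime, a $ReLU^k$ network without boundary loss absorbs waves because an incoming wave increases its norm along a whole ray. The absorption is asymptotic, with an explicit reflection coefficient proportional to the wavelength. It holds for initial data and for sources in the domain of determinacy. For later sources the loss alone does not select the outgoing solution.

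These results describe the limit of training, with no rate in $m$, $N$ or $J$. Deeper networks are treated through their tangent kernels. Analytic activations, feature learning, and energy estimates for rays that hit corners are not covered.

## 6 Appendix

### 6.1 Appendix for the tangent kernel

*Proof of Lemma 1.* (a) Let $X,X'$ be standard Gaussians with correlation $\cos\vartheta$. In polar coordinates, $\mathbb EX_+^jX_+'^j$ is a positive multiple of
$$I_j(\vartheta)=\int_0^\pi\sin^jr\,\sin^j(r+\vartheta)\,dr-(-1)^j\int_0^\vartheta\sin^jr\,\sin^j(\vartheta-r)\,dr .$$
Both integrals are entire in $\vartheta$. The first is even, is positive at $0$, and has negative second derivative there. The second is odd and begins with a positive multiple of $\vartheta^{2j+1}$.

Let $\vartheta=\vartheta_0\in[0,\pi)$ be the angle between $\tilde z$ and $\tilde z'$. By homogeneity, (2) gives $K_l=(|\tilde z||\tilde z'|)^{k^l}F_l(\vartheta)$, where $F_0=\cos\vartheta$ and
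$$\cos\vartheta_{l+1}=I_k(\vartheta_l)/I_k(0),\qquad F_{l+1}=C_l\cos\vartheta_{l+1}+C_l'F_l\,I_{k-1}(\vartheta_l),$$
with $C_l,C_l'>0$. By induction, $\vartheta_l$ is analytic on $[0,\pi)$ with positive derivative at $0$, and the Taylor series of $\vartheta_l^2$ has no odd term of degree below $2k+1$. Hence, for $l\ge1$, the first odd term of $F_l$ has degree exactly $2k-1$, because every contribution to it has sign $(-1)^k$.

The function $\vartheta^2$ is smooth in $(z,z')$. It is the squared distance of a metric whose dual form is $|\tilde z|^2(|\zeta|^2+\beta^{-2}(z\cdot\zeta)^2)$ and whose determinant is $\beta^2|\tilde z|^{-2n-2}$. Thus $K_l$ is a smooth kernel plus $\vartheta^{2k-1}$ times a smooth function, which equals a nonzero multiple of $|\tilde z|^{2k^l}$ on the diagonal. Expand this in homogeneous functions of $z-z'$. Away from the origin, the Fourier transform of $|z|^{2k-1}$ is a nonzero multiple of $|\zeta|^{-2k-d}$. So $K_l$ is classical and elliptic, with symbol (3).

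Suppose that $\mu\in C_c^\infty$ and $\langle K_1\mu,\mu\rangle=0$. Then $\int\sigma(w\cdot\tilde z)\mu\,dz=0$ for all $w$. Differentiating $k+1$ times in the bias shows that the Radon transform of $\mu$ vanishes, so $\mu=0$. For deeper kernels put $e(z)=\mathbb E\sigma'(X)>0$. By the Schur product theorem, $K_{l+1}-e(z)K_le(z')$ is positive semidefinite, and strict positivity follows by induction.

(b) Let $\mu\in H^{-s}$ be supported in $\overline Q$. Gårding's inequality gives
$$\langle K\mu,\mu\rangle\ge C^{-1}\|\mu\|^2_{H^{-s}}-C\|\mu\|_{H^{-s-1}}^2.$$
If $\langle K\mu,\mu\rangle=0$, then $K\mu=0$ in $\mathbb R^n$ by Cauchy–Schwarz. By ellipticity $\mu$ is smooth, and so $\mu=0$. Compactness now removes the last term of the inequality. By Lax–Milgram, $K$ maps the space of such $\mu$ isomorphically onto its dual $H^s(Q)$. Formula (4) therefore defines an equivalent inner product, and $\mu=\delta_z$ gives the reproducing property. ∎

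### 6.2 Appendix for statistical and optimization errors

*Proof of Theorem 1.* We have $u_J-u^\dagger=-(1-\eta\mathcal A^*\mathcal A)^Ju^\dagger$ and $u^\dagger\perp\ker\mathcal A$. The first claim follows from the spectral theorem.

Write $q=(a,w)$ and $\Phi(q,z)=a\sigma(w\cdot\tilde z)$. For $|\alpha|\le2$ and $z\in\overline Q$, the gradient $\nabla_q\partial_z^\alpha\Phi$ is bounded by $C\langle q\rangle^k$ and is continuous where $w\cdot\tilde z\neq0$. We use the convention $\sigma'''(0)=0$. The data are bounded, since $u^*\in C^2(\overline Q)$.

With probability tending to one, the initial neurons satisfy $\max_i|q_i^0|\le\log m$ and $m^{-1}\sum_i\langle q_i^0\rangle^{2k}\le C$. On this event, for $j\le J$ and large $m$,
$$|q_i^j-q_i^0|\le C_jm^{-1/2}\langle q_i^0\rangle^k,\qquad \|u_{\phi_j}\|_{C^2(\overline Q)}\le C_j .$$
Indeed, the first bound implies the second because $u_{\phi_0}=0$, and the second implies the first at the next step. Hence $|\phi_j-\phi_0|=O(1)$, and each neuron stays in the ball of radius $m^{-1/4}$ about its initial value.

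Let $z$ be uniform in $Q$ or in $\Omega\times\{0\}$. By dominated convergence, the mean square oscillation of $\nabla_q\partial_z^\alpha\Phi(\cdot,z)$ on such a ball tends to zero. Therefore the Jacobians of the empirical residual and of $\phi\mapsto u_\phi\in H^2(Q)$ vary by $o(1)$ in probability, in Hilbert–Schmidt norm, on the product of these balls. After $J$ steps, $u_{\phi_J}$ thus differs by $o(1)$ from the iterate of the model linearized at $\phi_0$.

That iterate is given by (6), with the kernel and the integrals replaced by empirical averages. Once expanded, it is a fixed finite sum of $H^2(Q)$-valued V-statistics in the neurons and sample points, with finite moments. By the law of large numbers it converges in probability to $u_J$. ∎

### 6.3 Appendix for the inner product of two waves

Let $(z^0,\zeta^0)$ be a smooth endpoint of a ray $\gamma_0$, and let $\gamma_1$ be the reflected ray. Choose coordinates $y=(y',y_n)$ with Jacobian one, whose differential at $z^0=0$ is orthogonal, such that $Q=\{y_n>0\}$ near $0$. Write the dual variables as $(\zeta',\zeta_n)$.

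The covectors $\zeta^0$ and $\zeta^1$ have the same nonzero tangential part. Let $\rho^0$ be the corresponding point in $(y,\zeta')$-space. Near $\rho^0$,
$$p=e(y)(\zeta_n-\lambda_0)(\zeta_n-\lambda_1),$$
where $e\neq0$ and the $\lambda_i(y,\zeta')$ are real and distinct, with $\lambda_i(\rho^0)=\zeta_n^i$.

Operators $a(y,hD')$ are called *tangential*. They commute with the indicator $\mathbf 1$ of $\{y_n>0\}$. A *quasimode near* $(0,\zeta^i)$ is a localized family $F$, with wavefront set close to that point, such that $\|h^2PF\|_{L^2}=O(h)$. An example is $\mathrm{Op}(a)Wg$ with $a$ supported near the point.

**Lemma 5.** (a) *A quasimode satisfies $\sup_{y_n}\|F(\cdot,y_n)\|_{L^2}=O(1)$.*

(b) *Let $g,g'$ be carried by $\gamma_i$, and let $a,a'$ be supported near $(0,\zeta^i)$. Then, uniformly in $y_n$,*
$$\int \mathrm{Op}(a)Wg\ \overline{\mathrm{Op}(a')Wg'}\,dy'=\frac{c^2a\,\overline{a'}}{|dy_n/dt|}\,\langle g,g'\rangle+o(1),$$
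*where the fraction is evaluated on $\gamma_i$ at height $y_n$.*

*Proof.* Dividing by the elliptic factor of $p$ gives $(hD_n-\Lambda)F=hF_1$, where $\Lambda$ is self-adjoint and tangential and $\|F_1\|_{L^2}=O(1)$. For two quasimodes near the same point,
$$\frac d{dy_n}\int F\overline{F'}dy'=i\int\big(F_1\overline{F'}-F\overline{F_1'}\big)dy'.$$
The right side is bounded in $L^1(dy_n)$, which gives (a). By (a) it is then bounded in $L^2(dy_n)$, so the left side of (b) is equicontinuous in $y_n$. Egorov's theorem gives (b) after integration against any smooth function of $y_n$. Equicontinuity makes the convergence uniform. ∎

**Lemma 6.** *Let $F,F'$ be quasimodes near $(0,\zeta^0)$ and $(0,\zeta^1)$. Let $S$ be an operator whose symbol is bounded with all derivatives. Then*
$$\langle\mathbf 1F,F'\rangle=O(h),\qquad\langle S\mathbf 1F,\mathbf 1F'\rangle=O(h^{1/2}).$$
*If $F=\mathrm{Op}(a)Wg$ and $F'=\mathrm{Op}(a')Wg'$, with $g$ carried by $\gamma_0$ and $g'$ by $\gamma_1$, then*
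$$\langle\mathbf 1F,F'\rangle=\frac{ih\,a(0,\zeta^0)\overline{a'(0,\zeta^1)}}{\zeta_n^0-\zeta_n^1}\int_{y_n=0}Wg\,\overline{Wg'}\,dy'+o(h),$$
*the integral being taken near $0$.*

*Proof.* By Lemma 5(a), $I(y_n)=\int F\overline{F'}dy'$ is bounded. Up to $O(h^\infty)$, its semiclassical frequencies lie close to $\nu=\zeta^0_n-\zeta^1_n\neq0$. Take an even $\omega\in C_c^\infty(\mathbb R\setminus0)$ equal to one there, and put $\Theta=\omega(D)\mathbf 1$. This is a Schwartz function with $\int\Theta(r)e^{i\nu r}dr=i/\nu$, and
$$\langle\mathbf 1F,F'\rangle=h\int\Theta(r)I(hr)\,dr+O(h^\infty).$$
The first bound follows.

In the single-ray case, apply Lemma 5(b) to symbols that vanish at $(0,\zeta^i)$. It shows that $(hD_n-\zeta_n^0)F$ and $(hD_n-\zeta^1_n)F'$ are $o(1)$ in $L^2(dy')$ at $y_n=hr$, locally uniformly in $r$. So $I(hr)=e^{i\nu r}I(0)+o(1)$. It also allows us to freeze $a$ and $a'$ in $I(0)$. Dominated convergence gives the asymptotic formula.

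Finally, take $\omega_0,\omega_1\in C_c^\infty(\mathbb R)$ with disjoint supports, equal to one near the normal frequencies of $F$ and $F'$. By Lemma 5(a), the $L^2(dy')$ norm of $[\omega_0(hD_n),\mathbf 1]F$ is $O(\langle y_n/h\rangle^{-1})$. Thus $\mathbf 1F=\omega_0(hD_n)\mathbf 1F+O(h^{1/2})$ in $L^2$, and likewise for $F'$. The second bound follows from $\omega_1(hD_n)S\,\omega_0(hD_n)=O(h^\infty)$. ∎

**Lemma 7.** *Let $v$ be a test family whose wavefront set misses the chords of $\gamma_0$ and $\gamma_1$. Then $\Psi v=O(h^\infty)$ in $H^s(Q)$ for every tangential $\Psi$ microsupported close enough to $\rho^0$.*

*Proof.* This is the usual argument for transversal reflection [22, §24.2]. Since the roots are distinct, a recursion on symbols gives tangential operators $\Lambda_i,\Lambda_i'$, with principal symbols $\lambda_i,\lambda_{1-i}$, such that
$$h^2P-e\,(hD_n-\Lambda_i')(hD_n-\Lambda_i)$$
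is tangential with symbol $O(h^\infty)$ near $\rho^0$. Hence $V_i=(hD_n-\Lambda_i)v$ solves $(hD_n-\Lambda_i')V_i=O(h^\infty)$ near $\rho^0$.

Fix a small height $y_n=\delta>0$. There $V_i$ is microlocally $O(h^\infty)$ at the point of $\gamma_{1-i}$ by hypothesis, and at all other values of $\zeta_n$ by ellipticity. So it is $O(h^\infty)$ after a tangential cutoff near that point. Egorov's theorem for the evolution in $y_n$ carries this estimate down to $y_n=0$.

Since $V_0-V_1=(\Lambda_1-\Lambda_0)v$ and $\Lambda_1-\Lambda_0$ is elliptic, both $v$ and $hD_nv$ are $O(h^\infty)$ near $\rho^0$, with all tangential derivatives. The equation gives the higher normal derivatives. ∎

We now invert $K$ near the boundary. For $(y,\zeta')$ near $\rho^0$, put
$$L=\log\frac{\kappa(y,\zeta',\zeta_n)\langle\zeta_n\rangle^{2s}}{\kappa(y,0,1)}.$$
Because $\kappa$ is even and homogeneous, $L$ and all its derivatives are $O(\langle\zeta_n\rangle^{-1})$. Write $L=L_++\overline{L_+}$, where $L_+$ is the projection of $L$ onto the Hardy space of $\operatorname{Im}\zeta_n<0$. All derivatives of $L_+$ lie in $L^2(d\zeta_n)$, so they are all bounded. Define
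$$b=\kappa(y,0,1)^{-1/2}(1+i\zeta_n)^se^{-L_+}.\tag{15}$$
Then $|b|^2=1/\kappa$. Both $b$ and $1/b$ are holomorphic and polynomially bounded in $\operatorname{Im}\zeta_n<0$.

Extend $b$ and the full semiclassical symbol of $h^{-2s}K$ to all $(y,\zeta')$. To do so, compose them with a smooth map into a small neighbourhood of $\rho^0$ that is the identity near $\rho^0$ and constant outside a compact set. Let $B$ and $\tilde K$ be the resulting operators. Their symbols are elliptic in the classes $S(\langle\zeta_n\rangle^s)$ and $S(\langle\zeta_n\rangle^{-2s})$ of [24, Chapter 4]. Consequently,
$$B^*\tilde KB=1-hS,$$
where the symbol of $S$ is bounded with all derivatives.

**Lemma 8.** *Let $u$ be localized near $(0,\zeta^0)$, and put $\mu=B\mathbf 1(1-hS\mathbf 1)^{-1}B^*u$. Let $\Psi$ be tangential, with symbol supported near $\rho^0$ and equal to one near the projection of $\mathrm{WF}(u)$. Then $(1-\Psi)\mu=O(h^\infty)$ in $H^{-s}$, and for every test family $v$,*
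$$\langle u,v\rangle_h=\langle\Psi\mu,v\rangle+O(h^\infty).$$

*Proof.* By Paley–Wiener, $B$ and $\mathrm{Op}(1/b)$ preserve support in $\{y_n\ge0\}$. For small $h$, so does $B^{-1}$, by a Neumann series. Thus $\mu$ is supported in $\{y_n\ge0\}$, and
$$\mathbf 1B^*\tilde K\mu=\mathbf 1(1-hS\mathbf 1)(1-hS\mathbf 1)^{-1}B^*u=\mathbf 1B^*u .$$
Pair this identity with $B^{-1}w$, where $w\in C_c^\infty(\{y_n>0\})$. It follows that $\tilde K\mu=u$ in $\{y_n>0\}$.

Let $\mathcal Y^r$ have the norm $\|\langle hD'\rangle^s\langle hD_n\rangle^r\cdot\|_{L^2}$. The operators $S$ and $\mathbf 1$ are bounded on $\mathcal Y^0$, and so are $B:\mathcal Y^0\to\mathcal Y^{-s}$ and $\tilde K:\mathcal Y^{-s}\to\mathcal Y^s$. Each of $B,S,\mathbf 1$ is $O(h^\infty)$ between tangential cutoffs with disjoint supports. Expanding $(1-hS\mathbf 1)^{-1}$ to arbitrary order gives $(1-\Psi)\mu=O(h^\infty)$ in $\mathcal Y^{-s}$.

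The symbols of $\tilde K$ and $h^{-2s}K$ agree near the support of the symbol of $\Psi$. Therefore $h^{-2s}K\Psi\mu=u+O(h^\infty)$ in $H^s(Q)$. Since $\Psi\mu$ is supported in $\overline Q$, (4) completes the proof. ∎

*Proof of Theorem 2.* By a partition of unity we may assume that $a$ has small support. Over the interior of $Q$, (8) follows with $g^1=0$ from (7), Lemma 2 and Egorov's theorem. So let $a$ be supported near $(0,\zeta^0)$, and put $u=\mathrm{Op}(a)Wg$. Let $\Gamma$ consist of the rays of $\mathrm{WF}(g)$ that meet $\operatorname{supp}a$, together with their reflections near $0$.

*Step 1: only $\Gamma$ contributes.* We claim that $\langle u,v\rangle_h=O(h^\infty)$ if $\mathrm{WF}(v)$ misses the chords of $\Gamma$. Apply Lemma 7 at every point of the compact set $\mathrm{WF}(u)\cap\{y_n=0\}$. For a cutoff $\chi(y_n)$ equal to one near $0$ and with small enough support, Lemma 8 then gives $\langle\chi u,v\rangle_h=O(h^\infty)$. Formula (7) handles $(1-\chi)u$.

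Choose cutoffs $\omega_0,\omega_1$ on the rays, with small disjoint supports, equal to one near $\gamma_0$ and $\gamma_1$. We take $\operatorname{supp}a$ so small that $\omega_0+\omega_1=1$ near $\Gamma$. Define $\mathsf g^0,\mathsf g^1$ by
$$\langle\mathsf g^i,g'\rangle=\langle u,W\mathrm{Op}(\omega_i)g'\rangle_h\quad\text{for all }g'.$$
By the claim, $\langle u,v\rangle_h=\langle\mathsf g^0+\mathsf g^1,\hat v\rangle+O(h^\infty)$ for every test family, and $\mathsf g^i$ is a packet carried by $\Gamma\cap\operatorname{supp}\omega_i$.

Let $g'$ be bounded, and let $\chi(y)$ be a cutoff equal to one near the support of $\Psi\mu$. Then $F=B^*u$ and $F'=B^*\chi W\mathrm{Op}(\omega_i)g'$ are quasimodes, and Lemma 8 gives
$$\langle\mathsf g^i,g'\rangle=\langle\mathbf 1F,F'\rangle+h\langle S\mathbf 1F,\mathbf 1F'\rangle+O(h^2).\tag{16}$$

*Step 2: the incident rays.* Let $i=0$. Replace $\mathbf 1$ in the first term of (16) by a smooth step of width $\delta$. By Lemma 5(a), the error is $O(\delta)$.

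Since $|b|^2=1/\kappa$, Egorov's theorem turns the smoothed term into $\langle \mathrm{Op}(G_{a,\delta})g,g'\rangle+O(h\delta^{-n_0})$. Here $n_0$ is fixed, and $G_{a,\delta}$ is the ray integral with the smooth step inserted. Using $y_n$ as the parameter along the rays shows that $G_{a,\delta}-G_a=O(\delta)$ with all derivatives. The choice $\delta=h^\epsilon$ with $\epsilon=1/(n_0+1)$ gives $\mathsf g^0=\mathrm{Op}(G_a)g+O(h^\epsilon)$.

*Step 3: the reflected rays.* For $i=1$, Lemma 6 and (16) give $\mathsf g^1=O(h)$. Put $g^1=\mathsf g^1/h$. This proves (i).

For (ii), solve $(hD_n-\Lambda_1)w=0$ near $0$ with the same trace on $y_n=0$ as $Wg$. This trace is bounded by Lemma 5(a). By the factorization in Lemma 7, $Pw=O(h^\infty)$, and $\mathrm{WF}(w)\subset\gamma_1$. As in Lemma 2, we get $w=Wg^r+O(h^\infty)$ near $0$ for a packet $g^r$ carried by $\gamma_1$.

At $z^0$ we have $c=1$ and $\zeta_n^1=-\zeta_n^0=\cos\theta$, and $|dy_n/dt|=\cos\theta$ on both rays. Lemma 5(b) gives $\|g^r\|=\|g\|+o(1)$. For $g'$ carried by $\gamma_1$, it also gives
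$$\int_{y_n=0}Wg\,\overline{Wg'}\,dy'=\frac{\langle g^r,g'\rangle}{\cos\theta}+o(1).$$
Combining this with (16) and Lemma 6,
$$\langle g^1,g'\rangle=\frac{i\,\overline{b(0,\zeta^0)}\,b(0,\zeta^1)}{-2\cos\theta}\cdot\frac{\langle g^r,g'\rangle}{\cos\theta}+o(1).$$
Taking for $g'$ the difference between $g^1$ and the leading term of (9) proves (9). ∎

### 6.4 Appendix for edges and corners

*Proof of Lemma 3.* Let $\rho(z)=\operatorname{dist}(z,\partial Q)$. Let $\mathcal E$ denote any family that is $O(h^{1/2})$ in $L^2$ on the region considered, together with all its derivatives $(h\partial)^\alpha$.

*Step 1: geometry.* The ray reaches $z^0$ from the interior of the convex set $Q$. Hence there are a ball $V$ about $z^0$ on which $c=1$, an open cone $\mathcal C$ about the backward direction of the ray, and $c_0>0$ such that
$$z'\in Q\cap V,\ \ z\in V,\ \ z-z'\in\mathcal C\quad\Longrightarrow\quad z\in Q,\ \ \rho(z)\ge c_0|z-z'|.\tag{17}$$
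Let $Y_-$ be the advanced fundamental solution of $\partial_t^2-\Delta$. Put $Y=\omega(D)Y_-$, where $\omega\in C_c^\infty$ equals one near $\zeta^0$. All derivatives of $Y$ are bounded. If $\operatorname{supp}\omega$ is small, they decay rapidly outside $\mathcal C$, by nonstationary phase. After shrinking $V$ and $\operatorname{supp}\omega$, all rays meeting $V\times\operatorname{supp}\omega$ are anchored.

Fix an integer $r\ge2s+2$ and put $\mathcal K=h^{-2s}K(hD_t)^r$. This operator is elliptic at $(z^0,\zeta^0)$. So $u=\mathcal KF+O(h^\infty)$ for a quasimode $F$, supported in a fixed compact subset of $V$, with $\omega(hD)F=F+O(h^\infty)$. Also, $\mathcal K$ is $h^{r-2s}$ times an operator of order $r-2s>0$, so it maps compactly supported families $\mathcal E$ to families $\mathcal E$.

Near $z^0$, the boundary $\partial Q$ lies in finitely many smooth hypersurfaces transversal to the ray. Lemma 5(a) applies to each of them and gives
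$$\|\langle\rho/h\rangle^{-1}(h\partial)^\alpha F\|_{L^2}=O(h^{1/2}).\tag{18}$$
By Young's inequality, this has the following consequence.

(∗) *A kernel that is $O(h^{-n}\langle(z-z')/h\rangle^{-n-2})$ and vanishes unless $\rho(z')\le|z-z'|+h$ maps $F$ to $O(h^{1/2})$ in $L^2$.*

*Step 2: moving $F$ into $Q$.* Take cutoffs $\chi_h$ and $\chi_h^{\rm ext}$ whose derivatives $(h\partial)^\alpha$ are bounded. The first lies in $C_c^\infty(Q)$ and equals one on $Q\cap\{\rho\ge h\}$. The second vanishes within distance $h$ of $Q$ and equals one beyond distance $2h$.

By (18), $(1-\chi_h-\chi_h^{\rm ext})F=\mathcal E$. The kernel of $(h\partial)^\alpha\mathcal K$ is $O(h^{-n}(|z-z'|/h)^{-n-2})$ for $|z-z'|\ge h$. So (∗) gives $\mathcal K\chi_h^{\rm ext}F=\mathcal E$ on $Q$. Hence
$$u=\mathcal K\chi_hF+\mathcal E\quad\text{on }Q.\tag{19}$$

*Step 3: propagating backward.* Put $q=h^{-n}Y(\cdot/h)*(\chi_hF)$. On $V$,
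$$h^2Pq=\omega(hD)\chi_hF=\chi_hF+\mathcal E,$$
because (∗) applies to $[\omega(hD),\chi_h]$ and its derivatives.

Suppose that $z\in V$ and $\rho(z)\le h$. By (17), a point $z'\in Q\cap V$ can satisfy $z-z'\in\mathcal C$ only if $|z-z'|\le h/c_0$. Therefore (∗) also shows that $q=\mathcal E$ on $V\cap\{\rho\le h\}$. Let $\chi\in C_c^\infty(V)$ equal one near $\operatorname{supp}F$. We obtain
$$h^2P(\chi_h\chi q)=\chi_hF+H+\mathcal E,\qquad H=\chi_h[h^2P,\chi]q.\tag{20}$$

The support of $\nabla\chi$ is at a fixed distance from $\operatorname{supp}F$. By (17), $H$ is therefore $O(h^\infty)$ outside a fixed compact subset of $Q\cap V$. It is polynomially bounded, and its frequencies lie in $\operatorname{supp}\omega$ up to $O(h^\infty)$.

Let $v\in\mathcal N$ be a test family. By Lemma 2 and ellipticity, $\mathrm{WF}(v)$ misses $(Q\cap V)\times\operatorname{supp}\omega$. Thus (4) gives
$$\langle\mathcal KH,v\rangle_h=\langle(hD_t)^rH,v\rangle=O(h^\infty).$$
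Since $\chi_h\chi q\in C_c^\infty(Q)$, we also have
$$\langle\mathcal KP(\chi_h\chi q),v\rangle_h=\langle(hD_t)^r(\chi_h\chi q),Pv\rangle=0 .$$
Together with (19) and (20), these identities give $\Pi u=\Pi\mathcal E+O(h^\infty)$. ∎
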